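# Online Optimization with Recurring Minimizers: The Optimal Price of Path Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study tracking of a time-varying parameter that keeps returning to a finite, unknown set of values. The losses are smooth and strongly convex with condition number $\kappa$, and the learner observes one gradient per round. Mokhtari, Shahrampour, Jadbabaie, and Ribeiro bounded the dynamic regret by the path length of the minimizers times a coefficient of order $G\kappa$, where $G$ bounds the gradients. We determine how far this coefficient can be reduced when the minimizers take at most $m$ values. We give a learner that attains the order $G\sqrt{\log\kappa\,\log(m\kappa)}$, and we construct switching sequences which show that this order is optimal for $\kappa^{\nu}\le m\le\exp(\kappa^{1-\nu})$ and any fixed $\nu\in(0,1)$. Online gradient descent pays $\Omega(G\sqrt\kappa)$ with only two minimizers. For the cumulative tracking error, the optimal coefficient is $\sqrt{\kappa\log m}$ up to a factor $O(\log\kappa)$.

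## I. Introduction

Online convex optimization models decisions that are made before their cost is known [2]. In a changing environment, a natural benchmark is the sequence of instantaneous minimizers, and the excess loss over this sequence is the *dynamic regret*. For smooth and strongly convex losses, Mokhtari et al. [1] proved that online gradient descent (OGD) has dynamic regret $O(1+C_T)$, where $C_T$ is the *path length* of the minimizers. Linear growth in $C_T$ is unavoidable [3], so the quantity left to improve is the regret paid per unit of path length. In [1], this price is proportional to the condition number.

The first experiment in [1] is a *switching problem*, in which the adversary alternates between two losses. The path length grows linearly with time, although the minimizer visits only two points. A learner that remembered these points might pay a much lower price. Remembering them is not straightforward. The points are never disclosed, switches are not announced, and a gradient does not say which minimizer it belongs to.

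We therefore consider sequences with at most $m$ distinct minimizers, under the assumptions and feedback of [1]. We prove lower bounds for all learners, and we match them up to constants over a wide range of $m$. In particular, when $m$ is polynomial in $\kappa$, the optimal price is $\Theta(G\log\kappa)$. The matching learner is not computationally efficient. Its purpose is to locate the limit of what one gradient per round allows.

Of particular relevance is the work on tracking a small set of experts [7], recently extended to exp-concave and strongly convex losses by Assos, Brahmbhatt, and Hazan [8]. Those benchmarks count switches, whereas path length charges a short move only its length. Madden, Becker, and Dall'Anese [6] proved a lower bound of order $\sqrt\kappa$ on the tracking error per unit of drift. It applies to methods confined to the span of their gradients, and its minimizers never repeat. Our analysis passes through the low-regret cutting-plane game [9], for which the optimal rate with a *static* target in dimension $d$ is $\sqrt d$ [10], [11].

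We remark that several of our tools come from other problems. Averaging the optimizers of a linearly perturbed work function is the functional Steiner point of Sellke [12]; see also [13], [14], and the perturbed leader of [15]. Our aggregation of candidate sets is akin to the density updates of [16]. One of our examples adapts the elimination argument for metrical task systems [17], and another concerns the moving-target search problem of [18].

## II. Problem Formulation

Let $\mathcal X\subset\mathbb R^d$ be a compact convex set of diameter $D>0$. At step $t$, the learner chooses $x_t\in\mathcal X$, the adversary then chooses a loss $f_t$, and the learner observes only $\nabla f_t(x_t)$. This is the order of play in [1], whose assumptions we also adopt.

**Assumption 1.** Each $f_t$ is $\mu$-strongly convex on $\mathcal X$.

**Assumption 2.** Each $\nabla f_t$ is $L$-Lipschitz on $\mathcal X$.

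**Assumption 3.** We have $\|\nabla f_t(x)\|\le G$ for all $t$ and all $x\in\mathcal X$.

We write $\kappa:=L/\mu$ and assume $\kappa\ge2$. Logarithms are natural. With $x_t^*:=\arg\min_{\mathcal X}f_t$, the dynamic regret, tracking error, and path length are

$$
\mathbf{Reg}_T:=\sum_{t=1}^T \big(f_t(x_t)-f_t(x_t^*)\big),\qquad
E_T:=\sum_{t=1}^T\|x_t-x_t^*\|,\qquad
C_T:=\sum_{t=2}^T\|x_t^*-x_{t-1}^*\|.
$$

### A. Recurrence and the price of path length

We call an adversary *$m$-recurrent* if $x_1^*,\dots,x_T^*$ always take at most $m$ distinct values. The losses themselves may all be different.

Let $\alpha_{\rm reg}(m,\kappa)$ be the infimum of the numbers $\alpha$ with the following property. For all $d,\mathcal X,\mu,L,G$ with $L/\mu=\kappa$, there are possibly randomized learners, one for each horizon $T$, such that

$$
\sup_{m\text{-recurrent adversaries}}\mathbb E\big[\mathbf{Reg}_T-\alpha\,G\,C_T\big]\le o(T).\tag{1}
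$$

Define $\alpha_{\rm tr}(m,\kappa)$ in the same way from $E_T-\alpha C_T$. The remainder in (1) may depend on every parameter. Hence, a lower bound on either coefficient is a cost that no initial learning period can remove.

Table I collects the known coefficients. The analysis in [1] uses the contraction factor $\rho=\sqrt{1-1/\kappa}$ and gives $\alpha_{\rm reg},\alpha_{\rm tr}\le1/(1-\rho)\le2\kappa$. (The constants $K_1$ and $K_2$ are interchanged in the statement of Theorem 1 of [1]; we use the form in its proof.)

**Table I. Coefficient of $C_T$ in the dynamic regret**

| Reference | Gradients per round | Minimizers | Coefficient |
|---|---|---|---|
| [1] | one | arbitrary | $O(G\kappa)$ |
| [3] | one | $\nabla f_t(x_t^*)=0$ | $O(LD)$ |
| [4], [5] | order $\kappa$ | arbitrary | $O(G)$ |
| This work | one | $m$ values | $O\big(G\sqrt{\log\kappa\,\log(m\kappa)}\big)$ |
| This work | one | $m$ values, $\kappa^\nu\le m\le e^{\kappa^{1-\nu}}$ | $\Omega\big(G\sqrt{\log\kappa\,\log m}\big)$ |

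## III. Tracking with Memory

The learner first converts each gradient into a halfspace that contains the minimizer. Define

$$
\hat x_t:=\Pi_{\mathcal X}\Big(x_t-\tfrac1L\nabla f_t(x_t)\Big),\qquad
s_t:=\|x_t-\hat x_t\|,\qquad n_t:=\frac{x_t-\hat x_t}{s_t},
$$

where $n_t$ is any unit vector if $s_t=0$. The *margin* $a_t:=n_t^\top(x_t-x_t^*)$ is not observed, but it controls both performance measures.

**Proposition 1.** *Under Assumptions 1–3, we have $s_t\le2a_t$ and*

$$
\|x_t-x_t^*\|\le\min\{\sqrt\kappa\,a_t,\ 2\kappa s_t\},\qquad f_t(x_t)-f_t(x_t^*)\le3Ga_t .
$$

*Proof:* See Section VII-A. ∎

Fix an accuracy $\varepsilon\in(0,D]$ and an $\varepsilon$-net $\mathcal N\subset\mathcal X$ with $|\mathcal N|\le(3D/\varepsilon)^d$. The net points compatible with round $t$ form the set

$$
S_t:=\{v\in\mathcal N:\ \ell_t(v)\ge0,\ \|v-x_t\|\le r_t\},
$$

where $\ell_t(v):=n_t^\top(x_t-v)+\varepsilon$ and $r_t:=2\kappa s_t+\varepsilon$. Put $S_0:=\mathcal N$. We use the constants

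$$
\delta:=\frac1{216\kappa},\qquad\lambda:=\sqrt{2\log\frac1\delta},\qquad\sigma:=12\lambda,\qquad
K_j:=\sigma\sqrt{2\log\frac{j^2\sigma}\delta}.\tag{2}
$$

Note that $12\le K_m=O\big(\sqrt{\log\kappa\,\log(m\kappa)}\big)$.

A *pool* is a nonempty set $U\subset\mathcal N$, regarded as a guess for the set of minimizers. It is *alive* at time $t$ if it meets each of $S_0,\dots,S_t$. For such a pool, set $W_0^U:=0$ on $U$ and

$$
W_t^U(v):=\ell_t(v)+\max_{v'\in U\cap S_{t-1}}\big\{W_{t-1}^U(v')-K_{|U|}\|v-v'\|\big\},\qquad v\in U\cap S_t.\tag{3}
$$

Thus $W_t^U(v)$ is the largest total margin, less a charge for movement, of a compatible path in $U$ that ends at $v$. Let $\xi$ be a standard Gaussian vector in $\mathbb R^d$, and define

$$
\Phi_t^U:=\mathbb E\max_{v\in U\cap S_t}\{W_t^U(v)+\sigma\xi^\top v\},\qquad
y_t^U:=\mathbb E\,\operatorname*{arg\,max}_{v\in U\cap S_t}\{W_t^U(v)+\sigma\xi^\top v\}.\tag{4}
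$$

The maximizer is almost surely unique. The next action averages the proposals $y_t^U$ of the pools that are alive:

$$
x_{t+1}:=\frac{\sum_Uw_t^U\,y_t^U}{\sum_Uw_t^U},\qquad
w_t^U:=(2|\mathcal N|)^{-|U|}\exp\Big(\frac{\Phi_t^U-\Phi_0^U}{9D}\Big).\tag{5}
$$

> **Algorithm 1: Tracking with memory**
>
> **Require:** $\mathcal X$, $\mu$, $L$, and $\varepsilon$. Compute $x_1$ from (4) and (5) with $t=0$.
>
> **For** $t=1,2,\dots$
> 1. Play $x_t$ and observe $\nabla f_t(x_t)$.
> 2. Form $S_t$ and discard the pools that do not meet it.
> 3. Update the remaining pools by (3) and (4).
> 4. Compute $x_{t+1}$ from (5).

The algorithm is deterministic, and it uses neither $m$ nor $C_T$.

## IV. Regret Analysis

We proceed to bound the sum of the margins. Each round has two opposite effects on the potential $\Phi_t^U$: points on one side of the cut gain their margin, and points on the other side are removed. The next proposition shows that, on average, removal counts twice as much as gain. Let

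$$
\psi(a):=2a_+-4a_-=3a-|a|,
$$

where $a_+$ and $a_-$ are the positive and negative parts of $a$.

**Proposition 2.** *Let $P\subset\mathbb R^d$ be finite, let $W:P\to\mathbb R$, and let $\ell(v)=c-n^\top v$ with $\|n\|=1$. Suppose that $|\ell|\le B$ on $P$ and that $P^+:=\{v\in P:\ell(v)\ge0\}$ is nonempty. Let $v(\xi)$ maximize $W(v)+\sigma\xi^\top v$ over $P$. Then*

$$
\mathbb E\max_{v\in P^+}\{W(v)+\ell(v)+\sigma\xi^\top v\}-\mathbb E\max_{v\in P}\{W(v)+\sigma\xi^\top v\}
\le\mathbb E\,\psi\big(\ell(v(\xi))\big)+3\delta B .
$$

*Proof:* See Section VII-B. ∎

This explains the two factors of $K_m$. Proposition 2 needs a perturbation of size $\sigma\asymp\sqrt{\log\kappa}$. The movement charge must then dominate that perturbation along each of the at most $m^2$ directions within a pool, which costs a further factor $\sqrt{\log(m\kappa)}$.

**Theorem 1.** *If Assumptions 1–3 hold and the minimizers take at most $m$ values, then Algorithm 1 satisfies*

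$$
\sum_{t=1}^Ta_t\le2K_m\,(C_T+2D+3\varepsilon T)+18\,mdD\log\frac{6D}\varepsilon.\tag{6}
$$

*Proof:* See Section VII-C. ∎

The dimension enters only through the last term, which pays for locating the set of minimizers. Proposition 1 translates (6) into bounds on regret and tracking error.

**Corollary 1.** *Under the hypotheses of Theorem 1, the bounds $\mathbf{Reg}_T\le3GA$ and $E_T\le\sqrt\kappa\,A$ hold in each of the following cases.*

*(i) Algorithm 1 is run with $\varepsilon=D/T$, and*

$$A=2K_m(C_T+5D)+18\,mdD\log(6T).$$

*(ii) The learner knows $m$ and a number $\Delta\in(0,D]$ such that distinct minimizers are at least $\Delta$ apart. It runs the variant in Section VII-D, and*

$$A=5K_m(C_T+2D)+36\,mdD\log\big(1440K_m\kappa^2D/\Delta\big).$$

*In particular, $\alpha_{\rm reg}(m,\kappa)\le6K_m$ and $\alpha_{\rm tr}(m,\kappa)\le2\sqrt\kappa\,K_m$.*

*Proof:* Part (i) combines Theorem 1 and Proposition 1. For part (ii), see Section VII-D. ∎

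Part (ii) retains the horizon-free form $O(1+C_T)$ of [1], at the cost of a larger additive constant.

## V. Lower Bounds

We now construct switching problems that are hard for every learner. They use losses whose gradients reveal a separating direction and nothing more. Let $H_c(s)$ equal $0$ for $s\le0$, equal $s^2/(2c)$ for $0\le s\le c$, and equal $s-c/2$ for $s\ge c$.

**Proposition 3.** *Let $\mathcal X$ be the ball of radius $R$ about the origin, let $0<a_0\le R$, and set $\mu=a_0/(8R^2)$. For $u\in\mathcal X$ and a unit vector $n$, define*

$$
f_u(x):=\frac\mu2\|x-u\|^2,\qquad f_{u,n}(x):=f_u(x)+H_{a_0/2}\big((n+\mu u)^\top(x-u)\big).
$$

*These losses are minimized at $u$ and satisfy Assumptions 1–3 with $G=2$ and $L/\mu=24R^2/a_0^2$. If $x\in\mathcal X$ and $a:=n^\top(x-u)\ge a_0$, then*

$$
\nabla f_{u,n}(x)=\mu x+n,\qquad f_{u,n}(x)-f_{u,n}(u)\ge a/2.\tag{7}
$$

*Proof:* Both losses are nonnegative and vanish at $u$. Since $\mu R\le1/8$, we have $\|n+\mu u\|\le9/8$. Hence the gradients have norm at most $1/4+9/8\le2$, and their Lipschitz constant is at most $\mu+(2/a_0)(9/8)^2\le3/a_0=:L$. If $a\ge a_0$, the argument of $H_{a_0/2}$ is at least $a-2\mu R^2=a-a_0/4$, which lies on the linear branch. The gradient is then $\mu(x-u)+n+\mu u$, and the value is at least $a-a_0/2\ge a/2$. ∎

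The gradient in (7) does not depend on $u$. We use this fact with minimizers on a hypercube, on a product of simplices, and on a geometric progression.

**Theorem 2.** *There is an absolute constant $c>0$ such that, for all $\kappa\ge48$ and $2\le m\le e^\kappa$,*

$$
\alpha_{\rm reg}(m,\kappa)\ge c\sqrt{\log m\cdot\min\Big\{\log m,\ \log\frac{e\kappa}{\log m}\Big\}},\tag{8}
$$

$$
\alpha_{\rm reg}(m,\kappa)\ge c\min\Big\{m,\ \frac{\log\kappa}{\log\log\kappa}\Big\},\tag{9}
$$

$$
\alpha_{\rm tr}(m,\kappa)\ge c\sqrt{\kappa\log m}.\tag{10}
$$

*These bounds hold even if the adversary must switch among at most $m$ losses that are fixed before the first round.*

*Proof:* See Section VII-E. ∎

A sharper analysis of OGD could not have given Corollary 1, as the next result shows.

**Proposition 4.** *Let $\kappa\ge4$, and consider the update $x_{t+1}=(1-h)x_t+h\,\Pi_{\mathcal X}(x_t-\nabla f_t(x_t)/\gamma)$ of [1], with any fixed $\gamma\ge L$ and $h\in(0,1]$. There is an instance in the plane with $m=2$ on which this update violates (1) for every $\alpha<\sqrt\kappa/200$.*

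*Proof:* See Section VII-F. ∎

Comparing Corollary 1 and Theorem 2 for specific numbers of minimizers gives the following conclusions.

**Two minimizers.** This case includes the switching experiment of [1]. The regret coefficient drops from $O(\kappa)$ to $O(\log\kappa)$. The tracking coefficient lies between $c\sqrt\kappa$ and $O(\sqrt\kappa\log\kappa)$, and the lower bound uses two fixed losses in the plane.

**Logarithmically many minimizers.** For $\log\kappa\le m\le\kappa$, the upper bound $O(\log\kappa)$ on $\alpha_{\rm reg}$ is within a factor $O(\log\log\kappa)$ of (9). In particular, the condition number cannot be eliminated.

**Polynomially to subexponentially many minimizers.** For fixed $\nu\in(0,1)$ and $\kappa^\nu\le m\le\exp(\kappa^{1-\nu})$, the bounds match:

$$
\alpha_{\rm reg}(m,\kappa)=\Theta\big(\sqrt{\log m\,\log\kappa}\big).
$$

**Exponentially many minimizers.** When $\log m$ is of order $\kappa$, (10) gives $\alpha_{\rm tr}=\Theta(\kappa)$. At this point the tracking bound of [1] is optimal up to a constant.

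## VI. Conclusions

This paper determined the price of path length for smooth and strongly convex losses whose minimizers recur. Over a wide range of $m$, the factor $\kappa$ in the regret bound of [1] can be replaced by $\sqrt{\log m\log\kappa}$, and by nothing of smaller order. The exact order for small $m$ remains open, as does the existence of an efficient learner with the same guarantee. Our adversaries choose the loss after seeing the action, as in [1]. We have not determined whether randomization helps against a sequence fixed in advance.

## VII. Appendix

### A. Proof of Proposition 1

Write $e_t:=\|x_t-x_t^*\|$. The standard gradient-mapping inequality, derived in the proof of Proposition 2 of [1] and used here with $\gamma=L$, states that

$$
0\le f_t(\hat x_t)-f_t(x_t^*)\le Ls_ta_t-\frac L2s_t^2-\frac\mu2e_t^2.\tag{11}
$$

If $s_t=0$, then $e_t=0$ and all claims hold. Otherwise, dropping the last term gives $s_t\le2a_t$. The inequality $\frac L2s_t^2+\frac\mu2e_t^2\ge\sqrt{\mu L}\,s_te_t$ gives $e_t\le\sqrt\kappa\,a_t$. Since $a_t\le e_t$, we also have $\frac\mu2e_t^2\le Ls_te_t$, so $e_t\le2\kappa s_t$.

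Finally, projections are nonexpansive, so $Ls_t\le G$. Assumption 3 and (11) yield $f_t(x_t)-f_t(x_t^*)\le Gs_t+Ls_ta_t\le3Ga_t$. ∎

### B. Proof of Proposition 2

Write $\xi=\xi^\perp-zn$, where $z$ is standard normal and independent of the component $\xi^\perp$ orthogonal to $n$. Then

$$\xi^\top v=(\xi^\perp)^\top v+z\ell(v)-zc.$$

The last term is common to both maxima and cancels. Condition on $\xi^\perp$ and define

$$
g(z):=\max_{v\in P}\big\{W(v)+\sigma(\xi^\perp)^\top v+\sigma z\,\ell(v)\big\}.
$$

Let $g^+$ be the same maximum over $P^+$. We must bound $\mathbb E[g^+(z+1/\sigma)-g(z)]$.

The function $g$ is convex and piecewise linear. Its derivative is $\sigma\beta(z)$, where $\beta(z):=\ell(v(\xi))$ is nondecreasing and $|\beta|\le B$. The function $g^+$ is nondecreasing and at most $g$. Therefore

$$
g^+(z+1/\sigma)\le\inf_{z'\ge z+1/\sigma}g(z')
=g(z)+\sigma\int_z^{z+1/\sigma}\beta_+-\sigma\int_z^\infty\beta_- .
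$$

By Fubini's theorem, the expected difference is at most

$$
\int\beta_+(w)\,\sigma\Pr(w-1/\sigma\le z\le w)\,dw-\int\beta_-(w)\,\sigma\Pr(z\le w)\,dw.\tag{12}
$$

Let $\phi$ be the standard normal density. We use the identity $\phi(w-y)=\phi(w)e^{wy-y^2/2}$, the tail bound $\Pr(z>y)\le\frac12e^{-y^2/2}$ for $y\ge0$, and the relations $e^{-\lambda^2/2}=\delta$ and $e^{\lambda/\sigma}\le2$.

For $w\le\lambda$, we have $\sigma\Pr(w-1/\sigma\le z\le w)\le e^{\lambda/\sigma}\phi(w)\le2\phi(w)$. The range $w>\lambda$ contributes at most $B\Pr(z>\lambda-1/\sigma)\le\delta B$. Hence the first integral in (12) is at most $2\,\mathbb E\beta_++\delta B$.

For $w\ge-\lambda$, since $\lambda\ge1$,

$$
\frac{\Pr(z\le w)}{\phi(w)}=\int_0^\infty e^{wy-y^2/2}dy\ge e^{-1/2}\int_0^{1/\lambda}e^{-\lambda y}dy\ge\frac1{3\lambda}=\frac4\sigma .
$$

Hence the second integral is at least $4\,\mathbb E\beta_--4B\Pr(z<-\lambda)\ge4\,\mathbb E\beta_--2\delta B$. Subtracting and averaging over $\xi^\perp$ completes the proof. ∎

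### C. Proof of Theorem 1

Round each distinct minimizer to a nearest net point. This gives a path $v_1,\dots,v_T$ in a pool $U^*$ with $|U^*|\le m$. We have $\ell_t(v_t)\ge a_t$, and Proposition 1 shows that $v_t\in S_t$. Thus $U^*$ stays alive and (5) is well defined.

Put $r_0:=D$ and $R_t:=\min\{D,\,2r_{t-1}+r_t\}$, so that $R_t\ge\varepsilon$. By (5), $x_t$ lies in the convex hull of $S_{t-1}$. Every $v\in S_{t-1}\cup S_t$ therefore satisfies $\|v-x_t\|\le R_t$ and $|\ell_t(v)|\le2R_t$.

*One pool.* Fix a pool $U$ that is alive at time $t$, and let $\theta:=K_{|U|}/\sigma$. On $P:=U\cap(S_{t-1}\cup S_t)$, define

$$
W(v):=\max_{v'\in U\cap S_{t-1}}\big\{W_{t-1}^U(v')-\sigma\theta\|v-v'\|\big\}.
$$

Apply Proposition 2 with $\ell=\ell_t$ and $B=2R_t$. Since $U\cap S_t\subset P^+$,

$$
\Phi_t^U\le\mathbb E\max_{v\in P}\{W(v)+\sigma\xi^\top v\}+\mathbb E\,\psi\big(\ell_t(v(\xi))\big)+6\delta R_t.\tag{13}
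$$

Let $Z$ be the maximum of $\xi^\top(v-v')/\|v-v'\|$ over distinct $v,v'\in U$, with $Z=-\infty$ if $|U|=1$. By a union bound and (2), both $\Pr(Z\ge\theta)$ and $\mathbb E(Z-\theta)_+$ are at most $|U|^2e^{-\theta^2/2}=\delta/\sigma$.

The maximum in (13) is the maximum, over pairs $v\in P$ and $v'\in U\cap S_{t-1}$, of

$$
\big[W_{t-1}^U(v')+\sigma\xi^\top v'\big]+\sigma\big[\xi^\top(v-v')-\theta\|v-v'\|\big].
$$

The second bracket is at most $2R_t(Z-\theta)_+$. Hence the first expectation in (13) is at most $\Phi_{t-1}^U+2\delta R_t$.

When $Z<\theta$, the second bracket is negative unless $v=v'$. On this event, $v(\xi)$ is the maximizer whose mean defines $y_{t-1}^U$. The function $\psi$ is concave and varies by $12R_t$ on $[-2R_t,2R_t]$. Jensen's inequality and $\sigma\ge12$ now give

$$
\mathbb E\,\psi\big(\ell_t(v(\xi))\big)\le\psi\big(\ell_t(y_{t-1}^U)\big)+\delta R_t .
$$

Put $b_t^U:=n_t^\top(x_t-y_{t-1}^U)$. Since $\psi$ is $4$-Lipschitz, we obtain

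$$
\Phi_t^U-\Phi_{t-1}^U\le\psi(b_t^U)+4\varepsilon+9\delta R_t.\tag{14}
$$

*All pools.* For $|b|\le D$, apply $y-y^2\le\log(1+y)$ with $y=b/(3D)\in[-\frac13,\frac13]$. This gives

$$
\exp\Big(\frac{\psi(b)}{9D}\Big)\le1+\frac b{3D}.
$$

By (5), we have $\sum_Uw_{t-1}^Ub_t^U=0$, where the sum runs over the pools alive at time $t-1$. Discarding pools only removes positive terms. Therefore (14) implies

$$
\sum_Uw_t^U\le\exp\Big(\frac{4\varepsilon+9\delta R_t}{9D}\Big)\sum_Uw_{t-1}^U .
$$

Initially, $\sum_Uw_0^U\le\sum_{j\ge1}|\mathcal N|^j(2|\mathcal N|)^{-j}=1$. Keeping only $U^*$ at time $T$ yields

$$
\Phi_T^{U^*}-\Phi_0^{U^*}\le9\,mdD\log\frac{6D}\varepsilon+4\varepsilon T+9\delta\sum_{t=1}^TR_t.\tag{15}
$$

*The true path.* The Gaussian maximal inequality gives $\Phi_0^{U^*}\le\sigma D\sqrt{2\log m}\le K_mD$. Following the path $v_t$ in (3), with $v_0:=v_1$, gives

$$
\Phi_T^{U^*}\ge W_T^{U^*}(v_T)\ge\sum_ta_t-K_m(C_T+2\varepsilon T).
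$$

By Proposition 1, $r_t\le4\kappa a_t+\varepsilon$ for $t\ge1$. Hence

$$
9\delta\sum_tR_t\le9\delta\Big(2D+3\varepsilon T+12\kappa\sum_ta_t\Big)\le D+\varepsilon T+\frac12\sum_ta_t .
$$

Substituting these three estimates in (15) and using $K_m\ge5$ proves (6). ∎

### D. Proof of Corollary 1(ii)

Set $\varepsilon':=\Delta/(10\kappa^2)$ and $\varepsilon:=\varepsilon'/(24K_m)$. Call a round *active* if it is played by Algorithm 1. After an active round with $s_t\le\varepsilon'$, pause the algorithm and use the update $x_{t+1}=\hat x_t$. Resume after the first round with $s_t>4\kappa\varepsilon'$.

By Proposition 1, a pause begins within distance $2\kappa\varepsilon'$ of the minimizer. While that minimizer persists, the distance contracts by the factor $\sqrt{1-1/\kappa}$ in each round [1, Proposition 2]. Thus $s_t\le2a_t\le4\kappa\varepsilon'$, and the pause continues. When the minimizer changes, the distance becomes at least $\Delta-2\kappa\varepsilon'>8\kappa^2\varepsilon'$, so $s_t>4\kappa\varepsilon'$.

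A pause therefore ends exactly at the first switch, and the number $J$ of pauses satisfies $J\Delta\le C_T+D$. Within a pause, the distances to the old minimizer sum to at most $4\kappa^2\varepsilon'\le\Delta$, and the last round adds at most the length of the switch. The margins of all paused rounds thus sum to at most $2C_T+D$.

Let $A'$ be the sum of the margins over the $T'$ active rounds. All but at most $J$ of these rounds have $a_t\ge\varepsilon'/2=12K_m\varepsilon$. Hence $6K_m\varepsilon T'\le A'/2+J\Delta$. The active subsequence has path length at most $C_T$, so Theorem 1 gives

$$
A'\le4K_m(C_T+2D)+2(C_T+D)+36\,mdD\log(6D/\varepsilon).
$$

Adding the paused rounds and applying Proposition 1 proves the claim. ∎

### E. Proof of Theorem 2

We use the losses of Proposition 3. They are admissible whenever $24R^2/a_0^2\le\kappa$, since $L$ may be increased. To *cut along $n$* means to play $f_{u,n}$, where $u$ is the current minimizer. Every cut below has margin $n^\top(x-u)\ge a_0$ at the current action $x$, so (7) applies. In this section, $x_i$ denotes a coordinate of the current action and $\mathbf e_i$ a coordinate vector.

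#### 1) Hypercube

Let $b:=\min\{\lfloor(1+\log_2m)/2\rfloor,\lfloor\kappa/48\rfloor\}$. Then $b\ge1$ and $b=\Omega(\log m)$. Take $d=b+1$, $a_0=1$, and $R^2=\kappa/24$. The minimizer is

$$u=\big(\omega,\ \zeta\sqrt{\kappa/48}\big),$$

where the sign $\zeta$ is uniform and drawn once, and $\omega$ is uniform on $\{-1,1\}^b$.

In each round, the adversary reads the unread coordinates of $\omega$ in order until it finds one with $\omega_jx_j\le0$. Whenever none remain, it redraws $\omega$ and continues reading. It then cuts along $-\omega_j\mathbf e_j$, with margin $1-\omega_jx_j\ge1$. Given $\zeta$, it uses at most $b2^b\le m$ losses.

Each reading succeeds with conditional probability at least $1/2$. The expected number of redraws is therefore at most $2T/b$, and $\mathbb E\,C_T\le4T/\sqrt b$. Every round has regret at least $1/2$. The actions are independent of $\zeta$, so $\mathbb E\,E_T\ge T\sqrt{\kappa/48}$. Consequently,

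$$
\alpha_{\rm tr}\ge\tfrac14\sqrt{\kappa b/48},\qquad\alpha_{\rm reg}\ge\sqrt b/16.\tag{16}
$$

This proves (10).

#### 2) Product of simplices

Let $\Lambda:=\min\{\log m,\log(\kappa/\log m)\}$. If $\Lambda<20$, then (8) follows from (16). Otherwise, set

$$
p:=\lfloor\Lambda/10\rfloor\ge2,\qquad k:=4^p,\qquad b:=\Big\lfloor\frac{\log m}{5p}\Big\rfloor\ge2 .
$$

Split $\mathbb R^{bk}$ into $b$ blocks of $k$ coordinates, and take $R=\sqrt b$ and $a_0=1/(4k)$. Then

$$24R^2/a_0^2=384\cdot16^p\,b\le e^\Lambda\log m\le\kappa .$$

Play proceeds in independent phases. At the start of a phase, the adversary draws an independent uniform *hidden index* in each block. The minimizer $u$ equals $1$ at these indices and $0$ elsewhere. The blocks are then processed one at a time.

In the current block, let $I$ be the hidden index. Each index $i$ has a weight $w_i$, initially $1$, and is *dead* if its weight is $0$. To *retire* $i$ means to announce whether $I=i$. If so, the block *fails*; otherwise $w_i$ is set to $0$.

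Given the coordinates $x_1,\dots,x_k$ of the action in this block, the adversary applies the first applicable rule below, breaking ties by index. Each cut earns a *credit* that is at least $a_0$ and at most its margin.

1. If $\sum_ix_i\le3/4$, cut along $-k^{-1/2}\sum_i\mathbf e_i$. The margin is at least $1/(4\sqrt k)$, and the credit is $1/(4k)$.
2. If a dead index $i$ has $x_i\ge1/(4k)$, cut along $\mathbf e_i$. The credit is $1/(4k)$.
3. If two indices of equal weight $w>0$ both have coordinate at least $w/(4k)$, select a winner between them. The winner is $I$ if $I$ is one of the two, and is otherwise chosen by a fair coin. Cut along the loser's coordinate vector, with credit $w/(4k)$. The loser gets weight $0$ and the winner gets weight $2w$. If $2w=2^p$, retire the winner.
4. Otherwise, take an index $i$ of positive weight with $x_i\ge1/(4p)$ and retire it. If the block has not failed, cut along $\mathbf e_i$, with credit $p2^p/(8k)\le1/(4p)$.

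The index in rule 4 exists. Indeed, the coordinates sum to more than $3/4$. The dead indices contribute at most $1/4$, and so do the indices with $w_i>0$ and $x_i<w_i/(4k)$. The others have distinct weights in $\{1,2,\dots,2^{p-1}\}$, so there are at most $p$ of them.

The block *succeeds* once its total credit reaches $p/32$ without a failure. After success or failure, the adversary moves to the next block, passing on the current action if it has not yet been answered. A block uses at most $pk/8+1$ rounds. After the last block, the phase is padded to a fixed length with the loss $f_u$. The total number of losses is at most

$$k^b\big(b(k+1)+1\big)\le k^{3b}\le m .$$

We claim that each block succeeds with probability at least $1/2$. First consider the retired weight. By induction on $j$, the matches under rule 3 that produce a weight $2^j$ earn total credit $j2^j/(8k)$. Thus every retirement, under rule 3 or rule 4, removes weight at most $2^p$ and is backed by its own credit $p2^p/(8k)$. A single cut earns at most $p2^p/(8k)\le p/32$, so the total credit never exceeds $p/16$. It follows that the retired weight is at most $k/2$. Matches preserve the total weight $\bar w:=\sum_iw_i$, so $\bar w\ge k/2$ until the block ends.

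Next, disclose to the learner all rules applied, winners, and announcements. By (7), its gradients are determined by this history and its own actions. Given this information and no failure, we have $\Pr(I=i)=w_i/\bar w$. This holds initially, and rules 1 and 2 reveal nothing. Under rule 3, the likelihood of the outcome is $1$ for the winner, $0$ for the loser, and $1/2$ for every other index, which agrees with the update of the weights. A retirement without failure conditions on $I\ne i$.

Hence retiring $i$ avoids failure with probability $(\bar w-w_i)/\bar w$. The process that equals $k/\bar w$ before a failure and $0$ afterwards is therefore a martingale. It starts at $1$, runs for a bounded number of steps, and is at most $2$. This proves the claim.

By (7), a phase has expected regret at least $b\cdot\frac12\cdot\frac p{32}\cdot\frac12=bp/128$. It adds at most $\sqrt{2b}$ to the path length. Since $G=2$ and the number of phases is proportional to $T$,

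$$
\alpha_{\rm reg}\ge\frac{p\sqrt b}{256\sqrt2}=\Omega\big(\sqrt{\Lambda\log m}\big).
$$

This proves (8).

#### 3) Geometric progression

Let $q$ be the largest even integer $q\ge4$ with $3q\le m$ and $24q^{2q}\le\kappa$. If there is none, the right side of (9) is bounded and (16) suffices. Take $d=1$, $R=q^q$, and $a_0=1$.

Each phase lasts $q$ rounds and has an independent minimizer. It equals $u=q^j$ with probability $q^{-j}/Q$, where $1\le j\le q$ and $Q:=\sum_{j=1}^qq^{-j}$. While $x\le u/2$, the adversary cuts along $-1$, which costs the learner at least $u/4$. At the first action with $x>u/2$, it cuts along $+1$ if $x\ge2u$, which costs at least $x/4$. In all other rounds it plays $f_u$. This uses at most $3q$ losses.

Condition on the learner's random bits and on earlier phases. Consider the $q$ actions it would take if every gradient were that of a cut along $-1$. Let $\tau_j$ be the first round in which these actions exceed $q^j/2$, with $\tau_j=\infty$ if there is none. The sequence $\tau_j$ is nondecreasing.

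If $\tau_j>q/2$, or if $\tau_j=\tau_{j+1}\le q/2$, the regret for $u=q^j$ is at least $q^{j+1}/8$. The other indices $j$ have distinct values $\tau_j\le q/2$, so there are at most $q/2$ of them. The expected regret of a phase is thus at least $q^2/(16Q)$, while its expected movement is at most $2\,\mathbb Eu=2q/Q$. Hence $\alpha_{\rm reg}\ge q/64$, which proves (9). ∎

### F. Proof of Proposition 4

Let $\mu=1/(\kappa-1)$ and $L=1+\mu$. Let $\mathcal X$ be the disc of radius $4\sqrt\kappa$ about the origin, and let the minimizer $u$ take the values $(\pm\sqrt\kappa,0)$.

The adversary first plays $\frac\mu2\|x-u\|^2$ until $\|x_t-u\|\le\sqrt\kappa/2$, which takes a number of rounds independent of $T$. From then on, it replaces $u$ by $-u$ whenever $\|x_t-u\|\le\sqrt\kappa/2$. In each round, it picks a unit vector $n$ with $n^\top(x_t-u)=1$ and plays

$$
f_t(x)=\frac\mu2\|x-u\|^2+H_1\big(n^\top(x-u)\big).
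$$

These losses satisfy Assumptions 1–3 with $G=5$, and each such round has regret at least $1/2$.

After a switch, $\|x_t-u\|$ lies between $\frac32\sqrt\kappa$ and $\frac52\sqrt\kappa$. A gradient step of size at most $1/L$ does not increase this distance, so the projection is inactive. In one round, the squared distance falls by at most

$$2(h/\gamma)\big(\mu\|x_t-u\|^2+1\big)\le20 .$$

It must fall by at least $2\kappa$ before the next switch, so switches are at least $\kappa/10$ rounds apart. Therefore $C_T\le20T/\sqrt\kappa+O(1)$ and $\mathbf{Reg}_T\ge T/2-O(1)$, which proves the claim. ∎
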